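\documentclass[prl,twocolumn]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{An elementary proof that discord bounds distributed entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a quantum system is sent from one laboratory to another, the relative entropy of entanglement between the laboratories changes by at most the relative entropy of discord of the system sent. The proofs of this theorem by Chuan \emph{et al.} and by Streltsov, Kampermann and Bru\ss{} quote the monotonicity of relative entropy under quantum operations. Here we give a short proof that assumes no such result. It sums one elementary matrix inequality over the outcomes of a measurement and takes a logarithm. The proof covers all finite-dimensional states and extends to states of finite entropy on separable Hilbert spaces. We also recover the joint convexity of relative entropy from the bound, which shows that the result quoted in the earlier proofs carries their whole difficulty.
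\end{abstract}

\maketitle

\emph{Introduction.---}Two distant laboratories can become entangled by exchanging a particle that is never entangled with them~\cite{CVDC}. The quantity that limits their gain was identified by Chuan \emph{et al.}~\cite{CHUAN} and, independently, by Streltsov, Kampermann and Bru\ss~\cite{SKB}. It is the discord between the travelling particle and the systems that stay behind, when both entanglement and discord are measured by relative entropy.

The proof in Ref.~\cite{CHUAN} combines a chain rule, the behaviour of entanglement on flagged mixtures, and its monotonicity under local operations. The proof in Ref.~\cite{SKB}, reproduced in Ref.~\cite{BOOK}, is the simplest we know of. It dephases the closest separable state, splits a relative entropy by a Pythagorean identity, and applies the monotonicity of relative entropy under quantum operations. Both proofs thus depend on this monotonicity theorem~\cite{LINDBLAD}, which is equivalent to the strong subadditivity of entropy~\cite{SSA}, and neither includes a proof of it.

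This raises a question: {\it how short can the proof be when nothing of comparable depth is quoted?}

We show that the complete proof fits in half a column. Besides matrix multiplication, it needs the Schmidt decomposition and the fact that the logarithm preserves the order of positive matrices. We keep the dephased separable state of Ref.~\cite{SKB}. From Lin, Kim and Hsieh~\cite{LKH} we borrow the idea of taking the logarithm of an inequality between tensor products. Our contribution is the observation that, for a measurement, the required inequality holds for each outcome separately, where it only says that a projector is at most the identity.

\emph{Definitions.---}Systems are finite-dimensional except in Theorem~\ref{TH2}, and logarithms are natural. We write $S(X):=-\Tr X\log X$ for any $X\geq0$, normalized or not, and $S(\rho\|\sigma):=-S(\rho)-\Tr\rho\log\sigma$. The relative entropy of entanglement $\cE_{X:Y}(\rho)$ is the least value of $S(\rho\|\sigma)$ over states $\sigma$ separable across $X:Y$~\cite{REE}.

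An orthonormal basis $\{\ket{i}\}$ of $Y$ gives projectors $P_i=\openone_X\otimes\proj{i}_Y$ and a measurement $\Pi_Y(\rho)=\sum_iP_i\rho P_i$. The relative entropy of discord~\cite{DEFICIT,MODI} is
\begin{equation}
\label{DISCORD}
\cD_{X|Y}(\rho):=\min_{\Pi_Y}S(\Pi_Y(\rho))-S(\rho).
\end{equation}
This is also the least value of $S(\rho\|\chi)$ over quantum-classical states, i.e., states with $\chi=\Pi_Y(\chi)$ for some basis~\cite{MODI}. Indeed, for such $\chi$, Klein's inequality (the relative entropy of two states is non-negative) gives $-\Tr\rho\log\chi=-\Tr\Pi_Y(\rho)\log\chi\geq S(\Pi_Y(\rho))$, with equality at $\chi=\Pi_Y(\rho)$.

The proof uses two textbook facts.

(i) The two marginals of a bipartite vector, normalized or not, have the same non-zero eigenvalues and hence the same entropy. This is the Schmidt decomposition.

(ii) If $0<X\leq Y$, then $\log X\leq\log Y$~\cite{LOEWNER}. This holds because inversion reverses the order of positive matrices and $\log Y-\log X=\int_0^\infty[(X+t)^{-1}-(Y+t)^{-1}]\,dt$.

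\emph{Entanglement distribution.---}Alice holds $A$ and $C$, Bob holds $B$, and Alice sends $C$ to Bob. The cut between the laboratories moves from $AC:B$ to $A:CB$. The main theorem of Ref.~\cite{CHUAN} compares the two cuts.

\begin{theorem}[Refs.~\cite{CHUAN,SKB}]
\label{TH1}
Every state $\rho$ of a finite-dimensional system $ABC$ satisfies
\begin{equation}
\label{MAIN}
|\cE_{A:CB}(\rho)-\cE_{AC:B}(\rho)|\leq\cD_{AB|C}(\rho).
\end{equation}
\end{theorem}

The full proof is in the Appendix, and its plan is as follows. Measuring $C$ turns an $AC:B$-separable state $\sigma>0$ into an $A:CB$-separable state $\tau=\Pi_C(\sigma)$. For each outcome one has $P_i\tau^{-1}\leq\sigma^{-1}$. Let $\omega_i$ be the unnormalized state of a system purifying $\rho$, given outcome $i$. Tensoring with $\omega_i$ and summing gives
\begin{equation}
\label{KEY}
\sum_iP_i\tau^{-1}\otimes\omega_i\;\leq\;\sigma^{-1}\otimes\sum_i\omega_i .
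\end{equation}
Now take logarithms and average in the purification. The four factors become, in order, the four terms of
\begin{equation}
\label{FOUR}
-\Tr\rho\log\tau-S(\Pi_C(\rho))\leq-\Tr\rho\log\sigma-S(\rho).
\end{equation}
So replacing $\sigma$ by $\tau$ costs at most the entropy produced by the measurement, which gives Eq.~\eqref{MAIN}.

\emph{Role of the monotonicity of relative entropy.---}Since $\Tr\rho\log\tau=\Tr\Pi_C(\rho)\log\tau$, Eq.~\eqref{FOUR} expresses the monotonicity of relative entropy under $\Pi_C$. This is the step that Ref.~\cite{SKB} quotes, and with it granted that proof takes only a few lines. However, the quoted result is essentially the theorem itself. Example~\ref{EX} in the Appendix derives the joint convexity of relative entropy from Eq.~\eqref{MAIN} by elementary steps, and joint convexity yields monotonicity under all quantum operations by the standard dilation and averaging argument~\cite{LINDBLAD}. Proofs of Theorem~\ref{TH1} should therefore be compared with this step included.

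There are many ways to supply it. The original one~\cite{LINDBLAD} rests on Lieb's concavity theorem~\cite{LIEB}. Later ones use relative modular operators with the operator Jensen inequality~\cite{PETZ,NP}, an integral of superoperator resolvents with a Schwarz inequality~\cite{RUSKAI}, or the quantum Stein lemma~\cite{BS}. Another uses Frenkel's integral formula~\cite{FRENKEL}, which now has a short proof by eigenvalue counting and an exchange of integrals~\cite{YG}. The present argument needs none of these intermediate results.

The closest route is that of Ref.~\cite{LKH}, which proves $\alpha_X^{-1}\otimes\beta_{YZ}\leq\alpha_{XY}^{-1}\otimes\beta_Z$ for positive definite states and then applies (ii). That inequality is obtained by composing isometries into auxiliary copies of $Y$, or alternatively from Connes' spatial derivatives~\cite{LSW}. One can deduce Eq.~\eqref{KEY} from it by recording the outcome in an extra register and compressing. What we claim for Eq.~\eqref{KEY} is thus its termwise proof, which makes these constructions unnecessary.

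\emph{Relation to the pinching inequality.---}If $\rho$ is pure, the $\omega_i$ can be taken to be the outcome probabilities $p_i$. When these are all positive, inverting Eq.~\eqref{KEY} gives $\sigma\leq\sum_iP_i\sigma P_i/p_i$. This is Winter's weighted form~\cite{WINTER} of Hayashi's pinching inequality~\cite{HAYASHI}. For mixed $\rho$, the weights $p_i$ only bound the change of entanglement by the Shannon entropy of the outcome. The operator weights $\omega_i$ condition this entropy on the purifying system, and the conditional entropy is known to equal $S(\Pi_C(\rho))-S(\rho)$~\cite{COLES}. This explains why discord appears in the bound.

\emph{Conclusions.---}The discord bound on distributed entanglement follows from the fact that a projector is at most the identity, by one summation and one logarithm. The monotonicity of relative entropy need not be assumed. The case of it that the bound requires comes out of the same few lines.

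\section{Appendix}

We first prove Theorem~\ref{TH1}. The extension to infinite dimensions and the example that follow are not needed for that proof.

\subsection{Theorems}

\begin{lemma}
\label{LEM}
In finite dimension, let $P_i$ be orthogonal projectors that sum to $\openone$, and let $\Pi(X)=\sum_iP_iXP_i$. For every state $\rho$ and every state $\sigma>0$,
\begin{equation}
\label{LEMEQ}
S(\rho\|\Pi(\sigma))\leq S(\rho\|\sigma)+S(\Pi(\rho))-S(\rho).
\end{equation}
\end{lemma}

\begin{proof}
The operator $\tau=\Pi(\sigma)>0$ commutes with each $P_i$, and $P_i\sigma P_i=P_i\tau$. Hence $Q_i=P_i\tau^{-1}$ is Hermitian and $Q_i\sigma Q_i=Q_i$. Thus $\sigma^{1/2}Q_i\sigma^{1/2}$ is an orthogonal projector, so it is at most $\openone$, that is,
\begin{equation}
\label{STEP1}
P_i\tau^{-1}\leq\sigma^{-1}.
\end{equation}

Let $\ket{\psi}$ purify $\rho$ with a system $R$. Let $\omega_i$ be the marginal of $P_i\ket{\psi}$ on $R$, so that $\omega=\sum_i\omega_i$ is the marginal of $\ket{\psi}$. For $\epsilon>0$ put $w_i=\omega_i+\epsilon\openone$ and $w=\sum_iw_i$. Tensor Eq.~\eqref{STEP1} with $w_i$ and sum over $i$:
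\begin{equation}
\label{STEP2}
(\tau^{-1}\otimes\openone)\Big(\sum_iP_i\otimes w_i\Big)\leq\sigma^{-1}\otimes w .
\end{equation}
Each side is a product of two commuting positive definite operators, so (ii) gives
\begin{equation*}
-\log\tau\otimes\openone+\sum_iP_i\otimes\log w_i
\leq-\log\sigma\otimes\openone+\openone\otimes\log w .
\end{equation*}
Take the expectation in $\ket{\psi}$, using $\bra{\psi}P_i\otimes M\ket{\psi}=\Tr\omega_iM$, and let $\epsilon\to0$:
\begin{equation*}
-\Tr\rho\log\tau-\sum_iS(\omega_i)\leq-\Tr\rho\log\sigma-S(\omega).
\end{equation*}
By (i), $S(\omega)=S(\rho)$ and $\sum_iS(\omega_i)=\sum_iS(P_i\rho P_i)=S(\Pi(\rho))$. Rearranging gives Eq.~\eqref{LEMEQ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH1}]
Let $\Pi_C$ attain $\cD_{AB|C}(\rho)$. If $\sigma=\sum_kq_k\,\sigma^k_{AC}\otimes\sigma^k_B$ is $AC:B$-separable, then
\[
\Pi_C(\sigma)=\sum_{k,i}q_k\,\bra{i}\sigma^k_{AC}\ket{i}\otimes\sigma^k_B\otimes\proj{i}_C
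\]
is $A:CB$-separable. For $\sigma>0$, Lemma~\ref{LEM} therefore gives
\[
\cE_{A:CB}(\rho)\leq S(\rho\|\sigma)+\cD_{AB|C}(\rho).
\]
For singular $\sigma$, apply this to the separable state $(1-\delta)\sigma+\delta\openone/d$, with $d$ the total dimension, and let $\delta\to0$. Minimizing over $\sigma$ gives one half of Eq.~\eqref{MAIN}. Exchanging $A$ and $B$ gives the other.
\end{proof}

Equation~\eqref{STEP1} is a form of the classical comparison between the inverse of a positive matrix and the inverse of a principal submatrix~\cite{HJ}. It does not depend on the dimension. The argument therefore extends to all states of finite entropy, for which the formulas defining $S(\rho\|\sigma)$ and $\cD$ still make sense. In this setting minima are read as infima, and the separable states form the trace-norm closure of the mixtures of product states.

\begin{theorem}[On infinite-dimensional systems]
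\label{TH2}
Let $A$, $B$ and $C$ have separable Hilbert spaces, and let $S(\rho)<\infty$. Then $\cE_{A:CB}(\rho)\leq\cE_{AC:B}(\rho)+\cD_{AB|C}(\rho)$, and the same holds with $A$ and $B$ exchanged. The value $+\infty$ is allowed.
\end{theorem}

\begin{proof}
By trace-norm continuity, $\Pi_C$ still maps $AC:B$-separable states to $A:CB$-separable ones. So it suffices to prove Eq.~\eqref{FOUR} for every state $\sigma$ and every basis with $S(\Pi_C(\rho))<\infty$.

For $\delta>0$, the operators $\sigma_\delta=\sigma+\delta\openone$ and $\tau_\delta=\Pi_C(\sigma)+\delta\openone$ are bounded with bounded inverses. They satisfy Eq.~\eqref{STEP1} by the same calculation. Hence they satisfy Eq.~\eqref{KEY}, whose sums converge in norm because $\sum_i\Tr\omega_i=1$.

For bounded $X\geq0$, let $\ell(X)\in[-\infty,\infty)$ be the integral of $\log x$ against the spectral measure of $X$ in $\ket{\psi}$. Monotone convergence gives $\ell(X)=\lim_{\epsilon\downarrow0}\bra{\psi}\log(X+\epsilon\openone)\ket{\psi}$. Fact (ii) and its proof hold for bounded operators with bounded inverses, so $\ell$ preserves order. If $X$ and $Y$ commute, their joint spectral measure gives $\ell(XY)=\ell(X)+\ell(Y)$. Applying $\ell$ to Eq.~\eqref{KEY}, factored as in Eq.~\eqref{STEP2}, and using (i), we get
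\[
-\Tr\rho\log\tau_\delta-S(\Pi_C(\rho))\leq-\Tr\rho\log\sigma_\delta-S(\rho).
\]
Monotone convergence as $\delta\downarrow0$ gives Eq.~\eqref{FOUR}.
\end{proof}

\section{Example}

\begin{example}
\label{EX}
States for which Theorem~\ref{TH1} yields the joint convexity of relative entropy.
\end{example}

We use only Eq.~\eqref{MAIN}, facts (i) and (ii), and Klein's inequality. An $A:CB$-separable state obeys $\sigma\leq\sigma_A\otimes\openone$. Hence $-\Tr\rho\log\sigma\geq-\Tr\rho_A\log\sigma_A\geq S(\rho_A)$, first for $\sigma>0$ and then by a limit. This is the known bound $\cE_{A:CB}(\rho)\geq S(\rho_A)-S(\rho)$~\cite{PVP}. Next, $\Pi_B(\rho)$ is $AC:B$-separable, so $\cE_{AC:B}(\rho)\leq S(\rho\|\Pi_B(\rho))=S(\Pi_B(\rho))-S(\rho)$. With Eqs.~\eqref{DISCORD} and \eqref{MAIN}, these bounds give
\begin{equation}
\label{CONV}
S(\rho_A)+S(\rho)\leq S(\Pi_B(\rho))+S(\Pi_C(\rho))
\end{equation}
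for all bases of $B$ and $C$.

Take states $\mu_y$ and $\nu_y>0$ of a system $R$, probabilities $q_y$, and $0<t<1$. Write $\bar\mu=\sum_yq_y\mu_y$ and $\bar\nu=\sum_yq_y\nu_y$. Let $\ket{\phi_{0y}}_{AR}$ purify $tq_y\mu_y$ and let $\ket{\phi_{1y}}_{AR}$ purify $(1-t)q_y\nu_y$. Choose these vectors so that their marginals on $A$ have mutually orthogonal supports. Let $\rho$ be the marginal on $ABC$ of
\[
\sum_{x,y}\ket{\phi_{xy}}_{AR}\ket{x}_B\ket{y}_C ,
\]
and measure in the bases $\{\ket{x}\}$ and $\{\ket{y}\}$. Denote by $h$ and $H$ the Shannon entropies of $(t,1-t)$ and $(q_y)$. By (i),
\begin{align*}
S(\rho_A)&=h+H+\sum_yq_y[tS(\mu_y)+(1-t)S(\nu_y)],\\
S(\rho)&=S(t\bar\mu+(1-t)\bar\nu),\\
S(\Pi_B(\rho))&=h+tS(\bar\mu)+(1-t)S(\bar\nu),\\
S(\Pi_C(\rho))&=H+\sum_yq_yS(t\mu_y+(1-t)\nu_y).
\end{align*}
Put $J_t(\mu,\nu)=S(t\mu+(1-t)\nu)-tS(\mu)-(1-t)S(\nu)$. Then Eq.~\eqref{CONV} reads
\[
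J_t(\bar\mu,\bar\nu)\leq\sum_yq_yJ_t(\mu_y,\nu_y).
\]
The last step is a standard differentiation. We have $J_0=0$, and for $\nu>0$ the derivative of $J_t(\mu,\nu)$ at $t=0$ is $-\Tr(\mu-\nu)\log\nu-S(\mu)+S(\nu)=S(\mu\|\nu)$. Dividing by $t$ and letting $t\to0$ gives
\[
S(\bar\mu\|\bar\nu)\leq\sum_yq_yS(\mu_y\|\nu_y).
\]
Singular $\nu_y$ are handled by mixing them with the maximally mixed state and passing to the limit.

\begin{thebibliography}{99}

\bibitem{CVDC} T. S. Cubitt, F. Verstraete, W. D\"ur, and J. I. Cirac, Phys. Rev. Lett. {\bf 91}, 037902 (2003).

\bibitem{CHUAN} T. K. Chuan, J. Maillard, K. Modi, T. Paterek, M. Paternostro, and M. Piani, Phys. Rev. Lett. {\bf 109}, 070501 (2012), arXiv:1203.1268.

\bibitem{SKB} A. Streltsov, H. Kampermann, and D. Bru\ss, Phys. Rev. Lett. {\bf 108}, 250501 (2012), arXiv:1203.1264.

\bibitem{BOOK} A. Streltsov, \emph{Quantum Correlations Beyond Entanglement} (Springer, 2015), arXiv:1411.3208, Sec.~5.2.2.

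\bibitem{LINDBLAD} G. Lindblad, Commun. Math. Phys. {\bf 40}, 147 (1975).

\bibitem{SSA} E. H. Lieb and M. B. Ruskai, J. Math. Phys. {\bf 14}, 1938 (1973).

\bibitem{LKH} T.-C. Lin, I. H. Kim, and M.-H. Hsieh, \emph{A new operator extension of strong subadditivity of quantum entropy}, arXiv:2211.13372.

\bibitem{REE} V. Vedral, M. B. Plenio, M. A. Rippin, and P. L. Knight, Phys. Rev. Lett. {\bf 78}, 2275 (1997).

\bibitem{DEFICIT} M. Horodecki, P. Horodecki, R. Horodecki, J. Oppenheim, A. Sen(De), U. Sen, and B. Synak-Radtke, Phys. Rev. A {\bf 71}, 062307 (2005).

\bibitem{MODI} K. Modi, T. Paterek, W. Son, V. Vedral, and M. Williamson, Phys. Rev. Lett. {\bf 104}, 080501 (2010).

\bibitem{LOEWNER} K. L\"owner, Math. Z. {\bf 38}, 177 (1934).

\bibitem{LIEB} E. H. Lieb, Adv. Math. {\bf 11}, 267 (1973).

\bibitem{PETZ} D. Petz, Rep. Math. Phys. {\bf 23}, 57 (1986).

\bibitem{NP} M. A. Nielsen and D. Petz, \emph{A simple proof of the strong subadditivity inequality}, arXiv:quant-ph/0408130.

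\bibitem{RUSKAI} M. B. Ruskai, \emph{Another short and elementary proof of strong subadditivity of quantum entropy}, arXiv:quant-ph/0604206.

\bibitem{BS} I. Bjelakovi\'c and R. Siegmund-Schultze, \emph{Quantum Stein's lemma revisited, inequalities for quantum entropies, and a concavity theorem of Lieb}, arXiv:quant-ph/0307170.

\bibitem{FRENKEL} P. E. Frenkel, Quantum {\bf 7}, 1102 (2023).

\bibitem{YG} G. Yoeli and G. Gour, \emph{A half-page proof of Frenkel's integral formula}, arXiv:2612.06196.

\bibitem{LSW} L. van Luijk, A. Stottmeister, and H. Wilming, \emph{Revisiting the operator extension of strong subadditivity}, arXiv:2508.03731.

\bibitem{WINTER} A. Winter, \emph{Generalised pinching inequality}, arXiv:2510.19111.

\bibitem{HAYASHI} M. Hayashi, J. Phys. A {\bf 35}, 10759 (2002).

\bibitem{COLES} P. J. Coles, Phys. Rev. A {\bf 85}, 042103 (2012).

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis} (Cambridge University Press, 1985), Sec.~7.7.

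\bibitem{PVP} M. B. Plenio, S. Virmani, and P. Papadopoulos, J. Phys. A {\bf 33}, L193 (2000).

\end{thebibliography}
\end{document}
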